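# KeyCheck: Optimal Training against a Moving Byzantine Majority via $\lfloor n/G\rfloor-1$ Trusted Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defenses against a Byzantine majority typically evaluate a trusted dataset at every step, and its size limits their accuracy. We determine how much trusted computation is necessary when the workers share the training data. Of $n$ workers, only $G$ are honest, the attackers are omniscient, and the honest set changes in every round. We show that $\lfloor n/G\rfloor-1$ single-sample gradients, computed by the server once after training, suffice for any accuracy, and that fewer do not. With this budget, the optimal number of rounds for smooth non-convex problems is $\Theta(n/G)$ times that of attack-free SGD on the $G$ honest workers. With $\widetilde{\mathcal O}(n/G)$ trusted gradients per step, the overhead drops to a universal constant. Both rates have matching lower bounds. At a further logarithmic cost, any first-order method, including Adam, can be reproduced exactly. We also treat inexact arithmetic and heterogeneous private data.

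## 1 Introduction

Distributed training often relies on machines that the owner of the model does not control. If most of them may lie, voting alone cannot identify the truth, and the server needs some trusted resource. Molodtsov et al. (2025) use a *trial function* built from $N$ trusted samples. Their methods, Bant and AutoBant, tolerate a changing majority of attackers and aim at the rate of SGD on the honest workers alone. However, they evaluate the trial function in every iteration, and their bounds contain a non-vanishing term $\zeta(N)=\widetilde{\mathcal O}(1/N)$. The server could reach that accuracy without any workers.

We ask whether the rate of the honest workers is attainable with no such floor, and how much the server must compute to attain it.

**Setup.** We consider the homogeneous problem
$$\min_{x\in\mathbb R^d}\big[f(x)=\mathbb E_{\xi\sim\mathcal D}f_\xi(x)\big],\tag{1}$$
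where $\xi$ indexes a dataset available to all $n$ workers. In round $t$, an unknown set $\mathcal G(t)$ of at least $G\ge1$ workers is honest. This set may change completely between rounds, so bans and reputations are of no use. Each worker computes at most $k$ stochastic gradients per round. An *audit* is one stochastic gradient computed by the server. Throughout,
$$\ell=\lfloor n/G\rfloor .$$

## 2 Related work

**Honest majority.** History-based defenses (Karimireddy et al. 2021; Allen-Zhu et al. 2021) need an honest majority with fixed identities. So do the computation checks of Gorbunov et al. (2022), who also assume shared data. Dorfman et al. (2024) allow a limited number of identity changes, again with an honest majority.

**Trusted datasets.** Zeno (Xie et al. 2019), FLTrust (Cao et al. 2021), Bant, and the semi-verified method of Liu et al. (2023) tolerate a Byzantine majority. They use trusted data at every step.

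**Redundant computation.** DRACO (Chen et al. 2018) recovers exact gradients by replication. Hofmeister et al. (2024) add audits. With $s$ attackers and replication $s+u$, they use $\lfloor s/u\rfloor$ audits and show that this is necessary. Canetti et al. (2025, Lemma 3.4) delegate all but one oracle query to two provers, one of whom is honest. These protocols rely on persistent identities. Against a majority, each computation is repeated by most of the workers, so there is essentially no parallel speedup.

**Changing majorities.** Augustine et al. (2026) schedule task graphs with a dishonest majority, assuming that outputs are cheap to verify. Closest to our first method, Augustine et al. (2024) let peers download a fixed array despite a changing majority. They retain frequently reported strings and query positions that separate them. Algorithm 1 is a server-based version of their idea. Applied to training, it needs audits at every step and loses a logarithmic factor. Our other two algorithms remove these costs.

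**Borrowed tools.** We use Bondy's (1972) separation lemma. Keeping a bounded list through many queries recalls the nonspeedup theorem (Beigel et al. 1993) and the pruning argument of Cai and Hemachandra (1989). Meister and Valiant (2018) showed that several questions per worker permit approximate recovery with a small honest fraction. Algorithm 2 builds on randomized telescoping (Rhee and Glynn 2015). Our hard function modifies the chains of Carmon et al. (2020) and Arjevani et al. (2023).

### Contributions

- **The exact amount of trust.** Arbitrary accuracy is attainable with $\ell-1$ audits in the entire run, and not with fewer. For example, four audits suffice against 80% attackers, whatever the dimension and the length of training.
- **Optimal rates.** For $k\ge4n/G$ and small $\varepsilon$, finding an $\varepsilon$-stationary point takes $\Theta\big(\frac nG\cdot\frac{L\Delta\sigma^2}{Gk\varepsilon^4}\big)$ rounds with $\ell-1$ audits. It takes $\Theta\big(\frac{L\Delta\sigma^2}{Gk\varepsilon^4}\big)$ rounds with $\widetilde{\mathcal O}(\ell)$ audits per step (Theorem 4.8).
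- **An explanation of the floor.** If $k+1<n/G$, then $N$ trusted samples leave an error of order at least $\sigma^2/N$, unless the run is exponentially long. This covers protocols with one gradient per worker facing a Byzantine majority.
- **Exact reproduction.** With high probability, any first-order method can be made to return exactly its attack-free output. The workers then cannot insert a backdoor either.

## 3 Methodology

**Assumption 3.1.** The function $f$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$.

**Assumption 3.2.** The server can draw $\xi\sim\mathcal D$. A *query* $z=(x,\xi)$ has a deterministic answer $g(z)$, which every honest party can compute. For all $x$,
$$\mathbb E_\xi\, g(x,\xi)=\nabla f(x),\qquad \mathbb E_\xi\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \sigma>0.$$

**Assumption 3.3.** A round has three stages.

1. The adversary selects $\mathcal G(t)$ with $|\mathcal G(t)|\ge G$.
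2. The server draws fresh coins and sends each worker a *bundle* of at most $k$ queries.
3. Honest workers return the true answers, and the others reply arbitrarily.

The server may audit between rounds. The adversary knows $g$ and sees all messages, coins and audits as they occur.

The order of the first two stages is also implicit in the usual assumption that honest gradients are unbiased. The server knows $G,L,\Delta,\sigma$. We use no secrecy and no cryptography.

Our methods rest on two operations.

**Polls.** To poll a bundle at level $p\le1/2$, send it to a uniformly random committee of
$$r=\min\{n,\lceil 8(n/G)\ln(1/p)\rceil\}$$
workers. Keep the *list* of complete replies returned by more than $rG/(2n)$ members. The list has fewer than $2n/G$ entries. A fresh random permutation of the workers supplies $\lfloor n/r\rfloor$ committees in one round.

**Keys.** A *key set* of a list is a set of queries on which its entries are pairwise distinct. A list with $q\ge1$ entries has a key set of size at most $q-1$ (Lemma A.1), and we always choose such a set. If the true reply is on the list, the true answers to the keys identify it.

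## 4 Algorithms and Convergence Analysis

### 4.1 First method: KeyCheck

Rather than auditing the keys of every bundle, the server sends them back to the workers as new bundles. Two key sets fit into one bundle when $k\ge4n/G$.

> **Algorithm 1: KeyCheck$(Z,p)$**
> 1. Split the queries $Z$ into $b$ bundles of size at most $k$, where $b\ge1$ is the least power of two with $bk\ge|Z|$. Place them at the leaves of a complete binary tree.
> 2. For heights $h=0,\dots,\log_2b$, poll each bundle of height $h$ at level $p2^{-h-1}$ and find a key set of its list. The bundle of an internal node consists of the keys of its children.
> 3. Audit the keys of the root.
> 4. Going down the tree, select at each node the entry that agrees with the answers obtained for its keys. If there is none, use zeros.
> 5. Return the answers selected at the leaves.

**Theorem 4.1.** *Let Assumptions 3.2 and 3.3 hold, with $k\ge4n/G$ and $\delta\le1/2$. Let $\mathcal A$ be any algorithm, with its random seed fixed, that makes $T$ adaptive batches of $M$ queries. Answer each batch by KeyCheck with $p=\delta/(MT)$. With probability at least $1-\delta$, all answers are correct, so the output is that of the attack-free run. This takes fewer than $2n/G$ audits per batch, and the number of rounds is*
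$$\mathcal O\Big(\frac{TM}{Gk}\log\frac{MT}{\delta}+T\log 2M\Big).\tag{2}$$

### 4.2 Improving theoretical estimates: FastCheck

The first logarithm in (2) pays for making every answer correct. For optimization, an unbiased estimate is enough. We therefore start with small committees and recheck a random, shrinking subset of the answers with increasing reliability.

A single false answer can be arbitrarily large, and under bounded variance true answers can be large too. We handle this by always rechecking large claims, with a threshold that doubles at each stage.

> **Algorithm 2: FastCheck$(x,M)$**
> 1. Draw independent $\xi_0,\dots,\xi_M$ and audit $g_0=g(x,\xi_0)$. Set $Y_j=u_j=0$ and $w_j=1$ for $1\le j\le M$. Put $S=\lceil\log_{3/2}M\rceil$.
> 2. For $s=0,\dots,S-1$:
>    - Let $A_s=\{j:w_j\ne0\}$. Obtain claims $y_j$ for $g(x,\xi_j)$, $j\in A_s$, by KeyCheck with $p_s=16^{-s-1}$.
>    - For each $j\in A_s$ with $\|y_j-g_0\|\le2^s\sigma$, *accept* the claim: set $Y_j\leftarrow Y_j+w_j(y_j-u_j)$ and then $u_j\leftarrow y_j$. Using a fresh fair coin, replace $w_j$ by $2w_j$ or by $0$.
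> 3. For $j\in A_S=\{j:w_j\neq0\}$, audit $g(x,\xi_j)$ and add $w_j(g(x,\xi_j)-u_j)$ to $Y_j$.
> 4. Return $v=\frac1M\sum_jY_j$.

**Theorem 4.2.** *Let Assumptions 3.2 and 3.3 hold with $k\ge4n/G$. Conditionally on the history before the call,*
$$\mathbb Ev=\nabla f(x),\qquad \mathbb E\|v-\nabla f(x)\|^2\le\frac{2\sigma^2}M,\qquad \mathbb E|A_S|\le4,$$
*and the expected number of rounds is $\mathcal O\big(\frac M{Gk}+\log^22M\big)$.*

Thus the attack increases the variance bound by at most a factor of two and introduces no bias. From now on, write
$$T_\varepsilon=L\Delta/\varepsilon^2,\qquad M_\varepsilon=\sigma^2/\varepsilon^2 .$$

**Corollary 4.3.** *Suppose also that Assumption 3.1 holds and $T_\varepsilon,M_\varepsilon\ge2$. There is a protocol with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ that, in every execution, uses $\mathcal O(\ell T_\varepsilon\log M_\varepsilon)$ audits and*
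$$\mathcal O\Big(\frac{T_\varepsilon M_\varepsilon}{Gk}+T_\varepsilon\log^2M_\varepsilon\Big)\tag{3}$$
*rounds.*

### 4.3 Postponing the audits: LateCheck

Catching a liar does not help when identities change, so audits may seem necessary at every step. We avoid them by continuing the run under every plausible audit outcome. This could create exponentially many runs. To prevent that, we attach the keys of the earlier disputes to each new request. One reply then supports at most one entire history, and at most $\ell$ histories can have $G$ supporters each.

An *operation* of a protocol $\Pi$ is either a round or a batch of at most $k-\ell+1$ audits. The server maintains a set $K$ of at most $\ell-1$ queries and a list $\Lambda$ of at most $\ell$ distinct answer vectors on $K$. Each entry points to a copy of $\Pi$, and several entries may point to the same copy.

> **Algorithm 3: LateCheck$(\Pi,P)$**
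> 1. Start with $K=\varnothing$ and one empty entry, pointing to the initial state of $\Pi$.
> 2. Perform $P$ sweeps. In a sweep, mark all unfinished copies. While some entry points to a marked copy $C$, unmark $C$ and process its next operation.
>    - If it is a round, let $C$ conduct one round with the workers.
>    - If it is an audit batch $Z$, send $K\cup Z$ to all workers. Keep the replies $a$ that occur at least $G$ times and satisfy $a|_K\in\Lambda$. If $a|_K$ points to $C$, point $a$ to an unmarked clone of $C$ that receives $a|_Z$ as its audit results. Otherwise, $a$ inherits the pointer of $a|_K$. Replace $K$ by a key set of the kept replies, and $\Lambda$ by their restrictions to it.
> 3. Audit $K$ and return the output of the copy to which $g|_K$ points.

**Theorem 4.4.** *Let Assumptions 3.2 and 3.3 hold with $k\ge\ell$, and let $\Pi$ always finish within $P$ operations. Then LateCheck uses at most $\ell P$ rounds, followed by at most $\ell-1$ audits. For every adversary, its output has exactly the distribution of the output of $\Pi$ against some adversary satisfying Assumption 3.3.*

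**Corollary 4.5.** *The guarantees of Theorem 4.1 and Corollary 4.3 hold with $\ell-1$ audits in total, with (2) and (3) multiplied by $\ell$. If only $k\ge\ell$, the output of $\mathcal A$ can still be reproduced with certainty, using $\ell TM$ rounds and $\ell-1$ audits.*

### 4.4 Lower bounds and the optimal rate

We first show that enough audits and large enough bundles are both necessary.

**Theorem 4.6.** *Consider any protocol whose audits involve at most $Q$ distinct samples. In each case below, some one-dimensional convex instance and some adversary satisfying Assumptions 3.1–3.3 force the stated error.*

*(a) If $Q\le\ell-2$, then for any $k$ and any number of rounds,*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac1{4(Q+1)}\min\Big\{\frac{\sigma^2}{Q+1},L\Delta\Big\}.$$

*(b) If $\eta=\frac1{k+1}-\frac Gn>0$ and there are at most $\frac18e^{2n\eta^2}$ rounds, then*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac1{32}\min\Big\{\frac{\sigma^2}{Q+1},L\Delta\Big\}.$$

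Part (a) adapts the symmetrization attack of Hofmeister et al. (2024). Part (b) with $k=1$ shows that no choice of trust scores removes the floor $\zeta(N)$ within this many rounds.

Next, the factor $\ell$ paid by LateCheck is necessary for every protocol, even one that only seeks a stationary point.

**Theorem 4.7.** *There are universal constants $c,C>0$ with the following property. Let $T_\varepsilon,M_\varepsilon\ge C$. Suppose that a protocol with at most $R$ rounds and $Q$ audits guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ under Assumptions 3.1–3.3 in every dimension. Then*

*(a) $RGk+Q\ge c\,T_\varepsilon M_\varepsilon$;*

*(b) if $Q\le c\,T_\varepsilon$, then $R\ge c\,\dfrac nG\cdot\dfrac{T_\varepsilon M_\varepsilon}{Gk}$.*

Let $R^*(Q)$ be the least $R$ for which such a protocol exists. Corollaries 4.3 and 4.5, together with Theorems 4.6(a) and 4.7, give the main result.

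**Theorem 4.8.** *There are universal constants $c,C>0$ with the following property. Let $k\ge4n/G$. Let $\varepsilon$ be small enough that $T_\varepsilon\ge C\ell$ and $M_\varepsilon\ge C\max\{\ell^2,Gk\log^2M_\varepsilon\}$. Then, with universal implied constants,*
$$
R^*(Q)=\begin{cases}
\infty, & Q<\ell-1,\\[4pt]
\Theta\Big(\dfrac nG\cdot\dfrac{L\Delta\sigma^2}{Gk\,\varepsilon^4}\Big), & \ell-1\le Q\le c\,T_\varepsilon,\\[10pt]
\Theta\Big(\dfrac{L\Delta\sigma^2}{Gk\,\varepsilon^4}\Big), & C\ell\,T_\varepsilon\log M_\varepsilon\le Q\le c\,T_\varepsilon M_\varepsilon .
\end{cases}
$$

In particular, for any fixed honest fraction, a constant number of audits gives the attack-free rate up to a constant, with linear speedup in $n$.

## 5 Extensions

### 5.1 Inexact answers

Different devices need not produce identical floating-point results. Our protocols can tolerate this, and the error in the answers does not accumulate over levels or iterations.

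**Theorem 5.1.** *Suppose that honest answers and audits are only within distance $\tau$ of $g(z)$. Theorem 4.1 and its version in Corollary 4.5 still hold, with $\delta$ replaced by $\delta/\ell$ in (2) and with the following conclusion. The output is that of $\mathcal A$ run on answers $\tilde g(z)$ satisfying $\|\tilde g(z)-g(z)\|\le16n\tau/G$.*

### 5.2 Heterogeneous private data

The same argument applies when honest workers disagree because their data differ. It then needs no shared samples.

**Corollary 5.2.** *Let Assumptions 3.1 and 3.3 hold with $k\ge\ell$. Suppose that an honest worker $i$ answers a query $x$ by $\nabla f_i(x)$, where $\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1$. In $2\ell T$ rounds, with no audits and no trusted data, the server can produce at most $\ell$ points, one of which satisfies*
$$\|\nabla f(x)\|^2=\mathcal O\big(L\Delta/T+\ell^2\delta_1\big).$$

For comparison, the list-decodable method of Liu et al. (2024) is analyzed for strongly convex losses and a fixed honest set.

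### 5.3 Limitations

The speedup results require shared data and a known lower bound $G$. We count rounds and gradient evaluations, and each worker uploads up to $k$ vectors per round. Treating a mini-batch as one query reduces this to $\lceil4n/G\rceil$ vectors, with mini-batch audits. Theorem 4.8 leaves a gap of $\mathcal O(\ell)$ in the rate for budgets between $cT_\varepsilon$ and $C\ell T_\varepsilon\log M_\varepsilon$. We report no experiments.

# Appendix

## A General Lemmas

**Lemma A.1** (Bondy). *Any $q\ge1$ distinct vectors remain distinct on some set of at most $q-1$ coordinates.*

*Proof.* Start with no coordinates. While two vectors have the same restriction, add a coordinate on which they differ. Each addition increases the number of distinct restrictions, which starts at $1$ and cannot exceed $q$. ∎

For an empty list we take no keys. Call a committee *good* if it has more than $rG/(2n)$ honest members. The list of a good committee contains the true reply.

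**Lemma A.2.** *Given any history before its round, a committee at level $p$ is good with probability at least $1-p$. Polling $b$ bundles at this level takes at most $1+18b\ln(1/p)/G$ rounds.*

*Proof.* If $r=n$, the committee is always good. Otherwise, its number of honest members is hypergeometric with mean at least $rG/n$, because $\mathcal G(t)$ is fixed before the permutation is drawn. The Chernoff bound holds for sampling without replacement (Hoeffding 1963). It bounds the failure probability by $e^{-rG/(8n)}\le p$.

The number of rounds is $\lceil b/\lfloor n/r\rfloor\rceil\le1+2br/n$. If $p\le1/4$, which covers every poll in this paper, then $r\le9(n/G)\ln(1/p)$ and the bound follows. For $1/4<p\le1/2$, the same inequality holds when $(n/G)\ln(1/p)\ge1$. In the remaining case $y=(n/G)\ln(1/p)\in[\ln2,1)$, we have $r\le8$. We can then use $r\le\lceil 8y\rceil\le 9y$, except when $y\in(3/4,7/9)$. There $r\le7$, and $\lfloor n/r\rfloor\ge n/13$ gives the bound directly. ∎

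## B Proofs of KeyCheck

**Lemma B.1.** *Let $k\ge4n/G$ and $p\le1/2$. Conditionally on the history before the call, each individual answer returned by KeyCheck$(Z,p)$ is correct with probability at least $1-p$. For nonempty $Z$, the call makes one batch of fewer than $2n/G$ audits and uses*
$$\mathcal O\Big(\log2|Z|+\frac{|Z|\log(1/p)}{Gk}\Big)$$
*rounds.*

*Proof.* Each key set has fewer than $2n/G$ queries, so every bundle has size at most $k$.

Fix a leaf. With probability at least $1-\sum_hp2^{-h-1}\ge1-p$, all committees on its path to the root are good. On this event, the audits select the true entry at the root. That entry contains the true answers to the keys of the next node on the path, so the true entry is selected there too. Induction down the path proves correctness.

If $b=1$, the call takes one round. Otherwise $b<2|Z|/k$, and Lemma A.2 bounds the number of rounds by
$$\sum_{h=0}^{\log_2b}\Big(1+\frac{18\,b\,2^{-h}}G\ln\frac{2^{h+1}}p\Big)=\mathcal O\Big(\log2b+\frac{b\log(1/p)}G\Big).\qquad∎$$

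**Proof of Theorem 4.1.** Apply Lemma B.1 to each batch, and take a union bound over the $MT$ answers. ∎

## C Proofs of FastCheck

**Proof of Theorem 4.2.** Put $g_j=g(x,\xi_j)$ and $D_j=\|g_j-g_0\|$, so that $\mathbb ED_j^2\le2\sigma^2$. Let $w_{j,s}$ be the weight at the start of stage $s$, and let $y_{j,s}$ be the claim at that stage.

*Mean.* Consider the quantity $Y_j+w_j(g_j-u_j)$. It starts at $g_j$, and its value after the last stage is the final $Y_j$. Updating $Y_j$ and $u_j$ on acceptance leaves it unchanged. The subsequent coin changes it by $\pm w_{j,s}(g_j-y_{j,s})$. Therefore the final value satisfies
$$Y_j-g_j=\sum_{s<S}\epsilon_{j,s}\,w_{j,s}\,(g_j-y_{j,s})\,\mathbb I[\text{claim }(j,s)\text{ is accepted}],\tag{4}$$
where each $\epsilon_{j,s}$ is a fair sign drawn after its coefficient has been determined.

The terms of (4), over all $j$ and $s$, are thus martingale differences. They have mean zero. They are orthogonal to each other and to $\sum_j(g_j-\nabla f(x))$. In particular, $\mathbb Ev=\nabla f(x)$.

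*Variance.* Condition on the samples. A coin doubles the conditional second moment of a weight, so $\mathbb Ew_{j,s}^2\le2^s$. Given the history before stage $s$, a claim is wrong with probability at most $p_s$, by Lemma B.1. An accepted claim has error at most $2^s\sigma+D_j$. Averaging over the samples,
$$\mathbb E\|Y_j-g_j\|^2\le\sum_{s\ge0}2^s\,16^{-s-1}\cdot2\,(4^s\sigma^2+2\sigma^2)\le\frac6{16}\sigma^2\sum_{s\ge0}2^{-s}\le\sigma^2 .$$
Orthogonality now gives $\mathbb E\|v-\nabla f(x)\|^2\le2\sigma^2/M$.

*Cost.* Let $s_j$ be the least $s\ge0$ with $2^s\sigma\ge D_j$. Then $\mathbb E2^{s_j}\le1+2\,\mathbb ED_j/\sigma\le4$. From stage $s_j$ on, a correct claim is always accepted. An active index therefore leaves with conditional probability at least $\frac{15}{16}\cdot\frac12\ge\frac13$ at each such stage. Hence
$$\Pr[j\in A_s]\le\mathbb E(2/3)^{s-s_j}\le4(2/3)^s .$$
This gives $\mathbb E|A_S|\le4$. By Lemma B.1, the expected number of rounds is
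$$\sum_{s<S}\mathcal O\Big(\log2M+\frac{(s+1)(2/3)^sM}{Gk}\Big)=\mathcal O\Big(\log^22M+\frac M{Gk}\Big).\qquad∎$$

**Proof of Corollary 4.3.** Take $T=\lceil8T_\varepsilon\rceil$ and $M=\lceil8M_\varepsilon\rceil$. At step $t$, call FastCheck$(x^t,M)$ and set $x^{t+1}=x^t-v/L$.

Abandon the call and set $x^{t+1}=x^t$ in two cases: if the call is about to exceed four times the bound on its expected rounds, or if $|A_S|>16$. This enforces the stated budgets in every execution. By Markov's inequality, a call is completed with conditional probability at least $1/2$.

For a completed call, smoothness gives
$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|v-\nabla f(x^t)\|^2 .$$
Consequently,
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac1{4L}\mathbb E\|\nabla f(x^t)\|^2+\frac{\sigma^2}{LM}.$$
Let $\hat x$ be uniform among $x^0,\dots,x^{T-1}$. Summing over $t$ gives $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/T+4\sigma^2/M\le\varepsilon^2$. ∎

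## D Proofs of LateCheck

**Proof of Theorem 4.4.** If a copy receives answers on which $\Pi$ is undefined, let it halt. We prove the following invariant: $g|_K\in\Lambda$, and the copy to which $g|_K$ points has received only true audit results. Call it the *true copy*.

The invariant holds initially, and rounds conducted by copies do not affect it. Consider an audit batch $Z$ of a copy $C$. The request is permitted because $|K\cup Z|\le k$. The reply $g|_{K\cup Z}$ occurs at least $G$ times and restricts to an entry of $\Lambda$, so it is kept. If $C$ is the true copy, this reply points to a clone that receives $g|_Z$. Otherwise it points to the unchanged true copy.

At most $\ell$ replies can occur $G$ times each. By Lemma A.1, the new key set has size at most $\ell-1$, and the restrictions to it are distinct. The pointers are therefore well defined, and the invariant is preserved.

A sweep starts with at most $\ell$ marked copies. Each round unmarks one and creates no marked copy, so a sweep takes at most $\ell$ rounds. The true copy always has a pointer to it. It therefore advances in every sweep until it finishes, which takes at most $P$ sweeps. The final audits select it.

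The true copy uses fresh coins and receives true audit results. In each of its rounds, the honest set is chosen before that round's coins. All other activity can be simulated internally by an adversary who knows $g$. Thus the true copy is an execution of $\Pi$ against an adversary satisfying Assumption 3.3. ∎

**Proof of Corollary 4.5.** In Theorem 4.1, each step makes one audit batch. In Corollary 4.3, each step makes at most $S+17$ batches. Every batch has size below $2n/G\le k-\ell+1$. The number of operations is therefore bounded by (2) and (3), respectively, and Theorem 4.4 applies. For the last claim, let $\Pi$ audit each of the $TM$ queries separately. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.6

Let $\xi$ be uniform on $\{1,\dots,m\}$, let $x^0=0$, and put $\nu^2=\min\{\sigma^2/m,L\Delta\}$. For $\theta\in\{0,e_1,\dots,e_m\}$, define
$$f_\xi(x)=\tfrac L2x^2-m\nu\theta_\xi x,\qquad g(x,\xi)=\nabla f_\xi(x).$$
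The variance is at most $m\nu^2\le\sigma^2$, and the initial gap is at most $\nu^2/(2L)\le\Delta$. The gradient of $f$ is $Lx$ if $\theta=0$, and $Lx-\nu$ otherwise. A query reveals exactly the bit $\theta_\xi$.

Suppose that the law of the workers' replies does not depend on $\theta$. Under $\theta=0$, some index $j$ is audited with probability at most $Q/m$. The runs under $0$ and $e_j$ can then be coupled so that their outputs agree with probability $\beta\ge1-Q/m$. Since $(Lx)^2+(Lx-\nu)^2\ge\nu^2/2$, one of the two instances has expected error at least $\beta\nu^2/4$.

(a) Take $m=Q+1$. Since $m+1\le\ell$, the workers can be split into $m+1$ groups of size at least $G$. Let each group answer according to a different value of $\theta$. The replies do not depend on which value is true, and $\beta\ge1/m$.

(b) Take $m=2(Q+1)$. In each round, make every worker honest independently with probability $\pi=1/(k+1)$. A bundle involving $k'\le k$ distinct samples has at most $k'+1$ possible bit patterns: all zeros, or a single one. A Byzantine worker reports each of the $k'$ false patterns with probability $1/((k'+1)(1-\pi))$, and the true pattern otherwise. This is a valid distribution because $\pi\le1/(k'+1)$. All replies are then independent and uniform over their patterns, whatever $\theta$ is.

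By Hoeffding's inequality, the probability that some round has fewer than $G$ honest workers is at most $1/8$. To satisfy Assumption 3.3, make everyone honest in such a round. This changes each of the two runs with probability at most $1/8$. Hence $\beta\ge\frac12-\frac28=\frac14$. ∎

### E.2 A gated chain

For Theorem 4.7(b), the adversary will maintain $\ell$ indistinguishable objectives. In the usual chain construction, one query could make progress on several of them. We add a gate that prevents this.

Fix integers $T,m\ge2$ and $B$. Split $d=TB$ coordinates into $T$ blocks of size $B$, and let $\xi$ be uniform on $\{1,\dots,mB\}$. An instance consists of $T$ *links* $(a_t,J_t)$. Here $a_t$ is a coordinate in block $t$, and $J_t$ is a set of $B$ samples. Write $y_t=x_{a_t}$ and $y_0=3$. Let $I_0$ be the set of coordinates other than $a_1,\dots,a_T$.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Define
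$$\Phi(u)=40\big(\tfrac\pi2+\arctan u\big),\qquad \Gamma_I(x)=\psi\Big(2\sum_{i\in I}\psi(x_i)^2\Big),\qquad \chi(x)=1-\psi\Big(\frac{\|x\|^2}{C_0T}\Big),$$
$$\lambda_t=\psi(y_{t-1}-1)\,\Phi(y_t),\qquad q_t=\lambda_t\,\big(1-\Gamma_{\{a_t,\dots,a_T\}}\big).$$
The gate $\Gamma_I$ equals $0$ if $x_i\le1$ for all $i\in I$. It equals $1$ if $x_i\ge2$ for some $i\in I$. In both cases its derivatives vanish. Set
$$f_\xi(x)=\tfrac12\|x\|^2-\chi\sum_{t=1}^T\Big(\lambda_t-q_t+m\,\mathbb I[\xi\in J_t]\,(1-\Gamma_{I_0})\,q_t\Big),\tag{5}$$
and $g(x,\xi)=\nabla f_\xi(x)$. Taking the expectation gives
$$f=\tfrac12\|x\|^2-\chi H,\qquad H=\sum_t\lambda_t-\Gamma_{I_0}\sum_tq_t\ \ge0 .$$

Say that $x$ *probes at depth $s$* if $y_s>2$ and $x_i<2$ for all $i\notin\{a_1,\dots,a_s\}$. A query $(x,\xi)$ is a *hit at depth $s<T$* if, in addition, $\xi\in J_{s+1}$.

**Lemma E.1.** *There are universal constants $C_0,C_1$ such that:*

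*(i) $f$ is $C_1$-smooth, $f(0)-\inf f\le C_1T$, and the variance of $g$ is at most $C_1m$.*

*(ii) $\|\nabla f(x)\|\ge1$ whenever $\|x\|^2\ge C_0T$ or $y_T<3$.*

*(iii) Suppose that $\|x\|^2\ge2C_0T$, or that $y_t\le1$ for all $t>s$. If $(x,\xi)$ is not a hit at depth $s$, then $g(x,\xi)$ can be computed from links $1,\dots,s$. If it is a hit, $g(x,\xi)$ can be computed from links $1,\dots,s+1$.*

*Proof.* (i) Put $\mu=\sum_{i\in I}\psi(x_i)^2$. Then $\|\nabla\mu\|=\mathcal O(\sqrt\mu)$, and $\nabla^2\mu$ is diagonal with bounded entries. The derivatives of $\Gamma_I$ vanish unless $\mu\le1$. Hence $\Gamma_I$, and therefore each $q_t$, has value, gradient and Hessian of norm $\mathcal O(1)$.

The function $q_t$ and its derivatives vanish unless $y_{t-1}>2$ and $y_t,\dots,y_T<2$. At any point, at most one $t$ satisfies this. So $\sum_tq_t$ obeys the same bounds.

The Hessian of $\sum_t\lambda_t$ is tridiagonal in $y$, with bounded entries. Thus
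$$H=\mathcal O(T),\qquad\|\nabla H\|\le C'\sqrt T,\qquad\|\nabla^2H\|=\mathcal O(1)$$
for a universal $C'$. Take $C_0=(C'+1)^2$. Since $\|\nabla\chi\|=\mathcal O(T^{-1/2})$ and $\|\nabla^2\chi\|=\mathcal O(1/T)$, the product rule gives smoothness. The gap is at most $\sup H$.

Finally,
$$f-f_\xi=\sum_t\big(m\,\mathbb I[\xi\in J_t]-1\big)\,\chi\,(1-\Gamma_{I_0})\,q_t .$$
At most one of the functions $\chi(1-\Gamma_{I_0})q_t$ has a nonzero gradient at $x$, and that gradient has norm $\mathcal O(1)$. Its coefficient has second moment $m-1$.

(ii) Suppose first that $\|x\|^2\ge C_0T$. Since $H\ge0$, we have $\nabla f=(1+\kappa)x-\chi\nabla H$ for some $\kappa\ge0$. Its norm is at least $\sqrt{C_0T}-C'\sqrt T\ge1$.

Otherwise $\chi=1$ near $x$. If $x_i>1$ for some $i\in I_0$, then $\partial_if=x_i+(\partial_i\Gamma_{I_0})\sum_tq_t>1$. If there is no such $i$, then $\Gamma_{I_0}$ and its gradient vanish. For the first $t$ with $y_t<3$, we get
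$$\partial_{a_t}f\le y_t-\Phi'(y_t)\le-1,$$
because $\lambda_{t+1}$ is nondecreasing in $y_t$, $\Phi'>0$, and $\Phi'\ge4$ on $[-3,3]$.

(iii) If $\|x\|^2\ge2C_0T$, the answer is $x$. Otherwise, the coordinates $a_t$ with $t>s$ contribute nothing to the value or gradient of any gate. So the terms of (5) with $t\le s$ are computable from the first $s$ links.

For $t>s$, the term $\lambda_t-q_t=\lambda_t\Gamma_{\{a_t,\dots,a_T\}}$ has zero value and gradient. For $t>s+1$, so does $q_t$. The only remaining term is $m\,\mathbb I[\xi\in J_{s+1}](1-\Gamma_{I_0})q_{s+1}$. Its value and gradient vanish unless the query is a hit, and are then computable from the first $s+1$ links. ∎

### E.3 Proof of Theorem 4.7

*Scaling.* Put $\rho=2C_1\varepsilon/L$ and use the losses $(L\rho^2/C_1)f_\xi(x/\rho)$ with $x^0=0$ and
$$T=\lfloor T_\varepsilon/(4C_1^2)\rfloor,\qquad m=\lfloor M_\varepsilon/(4C_1)\rfloor .$$
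By Lemma E.1(i), Assumptions 3.1 and 3.2 hold. Gradients are multiplied by $2\varepsilon$. It therefore suffices, in unscaled coordinates, to force $\|\nabla f(\hat x)\|\ge1$ with probability at least $3/8$. We draw the links independently and uniformly. Averaging then yields a fixed hard instance. We prove (b) first.

*The adversary.* Audits divide the run into phases. At the start of a phase, some prefix of the true links has been revealed. The adversary draws $\ell-1$ independent continuations of this prefix. It places the true instance at a uniformly random position $\omega^*$ among the resulting $\ell$ *worlds*.

Before each round, it splits the workers into $\ell$ groups of size at least $G$ and labels the groups by a fresh uniform permutation. Group $\omega$ answers according to world $\omega$. Group $\omega^*$ is the honest set, so Assumption 3.3 holds.

*Revealed information.* We give the server the following additional information. The *depth* of a world is its number of revealed links.

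- At the start of a phase, reveal the first link beyond the common prefix in every world.
- After a round, reveal the groups. For each $\omega$, reveal which queries sent to group $\omega$ were hits in world $\omega$ at its current depth. If there was one, reveal the next link of that world.
- At an audit, reveal $\omega^*$ and the next true link, and start a new phase.

Steps that refer to a link beyond $T$ are skipped.

*An ideal run.* Call a query, or the final output, *lucky* if $\|x\|^2<2C_0T$ and $x$ exceeds $1$ on an unrevealed link coordinate of a current world. Before the first lucky query, Lemma E.1(iii) computes all answers from revealed information. Define the ideal run to use these formulas always. It agrees with the real run up to the first lucky query.

In the ideal run, the following hold conditionally on the server's view.

1. Unrevealed link coordinates are independent and uniform in their blocks.
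2. In a world of depth $s$, the set $J_{s+1}$ is uniform subject to avoiding the samples that were tested and missed. Later sets have their original distribution.
3. The index $\omega^*$ is uniform and independent of the worlds.

Indeed, hits depend only on revealed coordinates and on membership in the next set. An audit reveals the only true link about which there is partial information. So at the start of a phase, the $\ell$ continuations are independent, identically distributed, and independent of $\omega^*$. Within the phase, the view is generated without reference to $\omega^*$.

Let $W=Rnk+Q$. A point with $\|x\|^2<2C_0T$ has at most $2C_0T$ coordinates above $1$. By fact 1, a lucky query or output occurs with probability at most $2C_0T\ell(W+1)/B$. Call it a *collision* if two worlds of a phase share a link coordinate beyond their common prefix. A collision has probability at most $(Q+1)\ell^2T/B$. Choose $B\ge W$ so large that these two bounds sum to at most $1/8$.

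*Counting progress.* Without a revealed collision, a point probes at most one world at its current depth. This is because probing world $\omega$ requires a value above $2$ on its last revealed coordinate. That coordinate is not revealed in any other world, so probing another world requires a value below $2$ there.

Fix a query that probes world $\omega$. To reveal a true link, it needs three conditionally independent events:

- $\omega^*=\omega$, which has probability $1/\ell$;
- its worker is in group $\omega$, which has probability $1/\ell$;
- its sample is in the next set of that world, which has probability at most $B/(mB-W)\le2/m$.

Stop counting if a collision is revealed. At most $2Q+1$ true links are revealed for free. The expected number of revealed true links is therefore at most
$$2Q+1+\frac{2Rnk}{\ell^2m}.$$
Suppose this is at most $T/2$. By Markov's inequality, with probability at least $\frac12-\frac18=\frac38$, link $T$ stays unrevealed, nothing is lucky, and there is no collision. On this event the real and ideal runs agree, and Lemma E.1(ii) gives $\|\nabla f(\hat x)\|\ge1$.

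Hence a successful protocol with $2Q+1\le T/4$ must have
$$R\ge\frac{\ell^2mT}{8nk}\ge\frac n{32G}\cdot\frac{mT}{Gk},$$
where we used $\ell\ge n/(2G)$. This proves (b).

For (a), fix $G$ honest workers and let the others return zeros. Use a single world and a single phase, reveal nothing for free, and treat audits as ordinary queries to that world. The same argument bounds the expected number of revealed links by $2(RGk+Q)/m$. So $RGk+Q\ge mT/4$. ∎

## F Proofs of the Extensions

**Proof of Theorem 5.1.** We round the answers so that all honest parties agree exactly. Before each call of KeyCheck, poll its leaf bundles once more, solely to define a rounding map for each new query $z$.

Among the $r$ replies to $z$, call a reply *dense* if more than $rG/(2n)$ replies lie within $2\tau$ of it. Join two dense replies if their distance is at most $4\tau$. Choose a representative in each connected component. Let $\varphi_z(y)$ be the representative of the component that has a member within $2\tau$ of $y$. There is at most one such component. If there is none, set $\varphi_z(y)=0$. The map $\varphi_z$ is stored and applied to all later replies and audits for $z$, in all copies.

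Suppose that the committee is good. Its honest replies are dense and lie in one component. Every point within $\tau$ of $g(z)$ is within $2\tau$ of these replies. All future honest answers and audits therefore round to the same value, which we call $\tilde g(z)$.

Dense replies at pairwise distances above $4\tau$ have disjoint $2\tau$-balls. The largest such family thus has size $q<2n/G$. Alternate vertices on a shortest path form such a family, so a shortest path has at most $2q-1$ edges. Therefore
$$\|\tilde g(z)-g(z)\|\le4\tau(2q-1)+\tau\le16n\tau/G .$$

Use $p=\delta/(2\ell MT)$ both in KeyCheck and in the additional polls. In one call, some committee fails to be good with probability at most $2bp\le2Mp$. All copies in LateCheck follow the same schedule of polls, and at most $\ell$ copies act in each sweep. So with probability at least $1-\delta$, every committee in every copy is good. On this event, the correctness arguments of Lemma B.1 and Theorem 4.4 apply with $\tilde g$ in place of $g$. ∎

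**Proof of Corollary 5.2.** Take $g(x)=\nabla f(x)$ and $\tau=\sqrt{\delta_1}$. Let $\Pi$ perform $T$ steps $x^{t+1}=x^t-\tilde g(x^t)/L$. Each step has two operations: a round with all $n$ workers that defines $\varphi_{x^t}$, and one audit. The committee of all workers is always good. Let $\Pi$ output the iterate with the smallest $\|\tilde g(x^t)\|$.

Run LateCheck without its final audits, and return the outputs of its at most $\ell$ copies. This takes at most $2\ell T$ rounds. In the true copy, every gradient has error at most $E=16n\sqrt{\delta_1}/G$. The descent inequality of Appendix C gives
$$\min_{t<T}\|\nabla f(x^t)\|^2\le2L\Delta/T+E^2 .$$
The gradient norm at the selected iterate exceeds the smallest one by at most $2E$, which proves the claim. ∎
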